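# When Endpoint-First Learning Becomes Endpoint-Only in Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models can plan backward by generating an easy endpoint and then retrieving its predecessor. Recent theory for a two-layer Transformer on star graphs finds that the endpoint has a head start in training, and treats this as preparation for the predecessor. However, it does not establish that joint training passes from one to the other. We follow the joint gradient flow of that model, with all attention weights trained from zero. For any fixed head scale and number of arms, and large sequence length $T$, the endpoint is learned at time $\Theta(T^2)$. Yet every greedy decoding order has accuracy zero until time $e^{\Omega(T)}$, although weights of logarithmic size solve the task. The cause is an *endpoint lock*: all first-layer rows saturate on the endpoint together, so the two answer positions become indistinguishable. The lock has a sharp threshold, which compares the largest probability the head can output with the endpoint's share of the loss.

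## 1 Introduction

In a star graph, walking forward requires choosing the right arm, while walking backward requires only edge lookups. Next-token training can fail on this task (Bachmann & Nagarajan, 2024). Masked diffusion models can solve it by decoding in reverse (Trainin et al., 2026).

Anonymous (2026) studies how this ability is learned, using a two-token answer that consists of a predecessor and an endpoint. That work proves that the endpoint loss initially falls faster. It then prescribes two stages, sets the content-matching weights by hand between them, and gives conditions under which reverse decoding has an advantage.

This account treats the endpoint's lead as helpful. But the two predictions share all their parameters, and a first-layer row that copies the endpoint cannot also encode an edge. We therefore ask:

*Does the endpoint's head start prepare the model for the predecessor, or can it prevent the predecessor from being learned?*

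We show that on long arms it prevents learning for exponentially long. We use the same model, data and gradient flow, and we neither freeze attention weights nor assume anything about the trajectory. Our contributions are as follows.

- **Synchronized endpoint learning.** We derive a scalar law that all first-layer rows follow, and obtain the endpoint learning time with its leading constant.
- **An exponential plateau.** From zero initialization and with a fixed head scale, no decoding order does asymptotically better than chance on the predecessor until time $e^{\Omega(T)}$. This holds for every fixed masking distribution that supervises both positions. Small perturbations of the initialization still give a plateau of length $e^{\Omega(\sqrt T)}$.
- **A sharp threshold.** Under the standard objective, the lock forms when the head's largest output probability is bounded below $1/2$. It never forms when that probability is bounded above $1/2$.

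### 1.1 Related Work

**Reverse reasoning on star graphs.** The closest work is Anonymous (2026), whose learning results for the joint flow are local in time. Its later theorems are conditional, so ours do not contradict them. Huang et al. (2026) give a two-phase analysis of multi-token prediction on a two-arm graph, using a closely related architecture. There a separate head reads the endpoint from Layer 1, whereas here both targets pass through both layers. Wang et al. (2026) observe that some masked diffusion runs on star graphs stagnate. We prove a lower bound on training time for the unstaged flow.

**Starvation and saturation.** Easy features can suppress the gradients of harder ones (Pezeshki et al., 2021). Transformer plateaus have been linked to small softmax gradients (Hoffmann et al., 2024) and to repeated outputs and collapsed representations (Gopalani & Hu, 2025). Noci et al. (2022) and Zhao & Du (2026) bound attention gradients at collapsed and saturated states, respectively. We prove that training reaches such a state and bound how long it remains there. Exponential delays are known for softmax policy gradient on specially constructed problems (Li et al., 2021).

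**Softmax polarization.** Varre et al. (2026) show that jointly training values and softmax weights amplifies differences between keys. The same feedback is the main obstacle in our proof, because it could select one row before the others saturate. We show that it is too slow to do so.

## 2 Problem Formulation

### 2.1 Star-Graph Task

The task and model are those of Anonymous (2026). The graph has $R\ge2$ directed arms of $L-1\ge2$ edges leaving a common root. It has $m=R(L-1)$ edges and $K=m+1$ nodes. The assignment of the $K$ node tokens, the edge order and the target arm are uniformly random.

A sequence has length $T=2m+4$. It lists the edges at source and destination positions $(s_r,d_r)$, then the root at $q_s$ and the target endpoint at $q_t$. We abbreviate $q_t$ to $\star$. The answer positions $(a_1,a_2)$ hold the predecessor $y_1$ and the endpoint $y_2$.

There are four prediction problems: predict either answer, with the other masked or revealed. We write $i\in\{a_1,a_2\}$ for the masked position being predicted and $y$ for its target.

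### 2.2 Two-Layer Masked Diffusion Model

Let $z_j$ be the token at position $j$, and let $Z\in\mathbb R^{T\times(K+1)}$ be the one-hot token matrix. The parameters $\theta=(A,P,B,V)$ are the content and positional weights of the two layers. With row-wise softmax,

$$
\begin{gathered}
S=\operatorname{softmax}(ZAZ^\top+P),\qquad \Omega=ZBZ^\top+V,\qquad \sigma=\operatorname{softmax}(S_{i,:}\Omega),\\
h=\sigma SZ,\qquad p_v=\frac{e^{\alpha h_v}}{\sum_{v'\text{ node}}e^{\alpha h_{v'}}}.
\end{gathered}
$$

The head scale $\alpha>0$ is not trained. Put

$$\psi(x)=\frac{e^{\alpha x}}{e^{\alpha x}+K-1},\qquad p_{\max}=\psi(1).$$

No output probability exceeds $p_{\max}$. The *risk* of a problem is its loss minus the floor $-\log p_{\max}$.

**Training objective.** Fix any distribution on the four problems, and let $\omega=\mathbb P(i=a_2)\in(0,1)$ be the endpoint's share. We study

$$\frac{d\theta}{dt}=-\nabla\mathcal L(\theta),\qquad \mathcal L=\mathbb E[-\log p_y],\qquad \|\theta(0)\|_\infty\le T^{-2},$$

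where the norm is entrywise. The standard objective is uniform and has $\omega=1/2$. Training only on the two right-to-left problems, with equal weights, also has $\omega=1/2$.

**Notation.** We fix $R$, $\omega$ and a gap $\tau>0$, and take $L$ sufficiently large. The scale $\alpha$ may depend on $L$. Constants $c,C>0$ depend only on the fixed quantities. The *background* consists of $A$, $B$, the entries of $P$ outside column $\star$, and the entries of $V$ outside row $\star$. Its largest absolute entry is $\|\theta\|_{\rm bg}$.

### 2.3 Realizability

The reverse circuit of Huang et al. (2026) and Anonymous (2026) solves all four problems, so any failure is one of optimization.

**Proposition 2.1 (Logarithmic weights suffice).** *For every $\mu\ge2\log T$, some $\theta$ with $\|\theta\|_\infty\le2\mu$ has $1-h_y=O(Te^{-\mu})$ on every input of every problem.*

## 3 Joint Learning of an Endpoint Lock

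### 3.1 Synchronized Endpoint Learning

When all Layer-1 rows agree, Layer 2 receives no gradient. If its attention is uniform, it passes the same endpoint signal to every row. To measure the rows' common progress, use the first graph position and set

$$w=P_{1\star},\qquad x=\frac{e^w}{e^w+T-1},\qquad \varepsilon_0=T^{-1.52}.$$

**Lemma 3.1 (Synchronized growth).** *Suppose $\alpha\le\frac{2}{1-\omega}\log K$, and fix $\tau'\in(0,\omega)$. Let $\bar t$ be the first time at which $1-x=\varepsilon_0$ or $\psi(x)=\omega-\tau'$. Then $\bar t<\infty$. On $[0,\bar t\,]$, for all $k$,*

$$\|\theta\|_{\rm bg}\le T^{-0.99},\qquad |P_{k\star}-P_{1\star}|,\ |V_{\star k}-V_{\star1}|\le T^{-0.015},$$

*and, uniformly in time,*

$$\frac{dx}{dt}=\frac{\alpha}{T}\,x^2(1-x)^2\big(\omega-\psi(x)+o(1)\big).\tag{1}$$

Two facts keep the rows together. First, the endpoint occurs twice in the prompt, as does almost every node, and this cancels the leading content gradient. Second, Layer 2 amplifies differences between saturating rows only by a power of $1/(1-x)$. The exponent is $(\sqrt5-1)/2<1$, which lets every row push $1-S_{k\star}$ well below $1/T$.

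### 3.2 Persistence of the Lock

If $p_{\max}<\omega$, the last factor in (1) never vanishes. The head cannot make the wrong prediction at $a_1$ confident enough to offset the gain at $a_2$, so saturation continues.

**Theorem 3.2 (Endpoint lock).** *Suppose $p_{\max}\le\omega-\tau$, and put $H=\sqrt T$. There is a time $t_E=(1+o(1))T^2/(\omega\alpha)$ such that, on every input and for every row $k$:*

1. *$S_{kj}\le\frac54S_{kj'}$ for all $j,j'\ne\star$ and all $0\le t\le e^H/\alpha$;*
2. *$S_{k\star}\ge1-O(T^{-1/2})$ for all $t_E\le t\le e^H/\alpha$.*

*If also $\theta(0)=0$ and $p_{\max}\le T^{-1/2}$, the same holds with $H=c_0T$ for a constant $c_0>0$.*

Every fixed $\alpha$ has $p_{\max}=O(1/T)$, so the last case covers the flow of Anonymous (2026) on long arms. Joint training does reach an endpoint-ready state there. What it fails to supply is the edge encoding and content matching needed for the next stage.

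The rows need not stay synchronized after $\bar t$, and the proof does not determine which of them Layer 2 selects. It shows instead that Layer-2 scores can spread only while both answer rows saturate further. The two answer queries therefore remain nearly identical, and the background moves by only $O(H/T)$.

### 3.3 Sharpness of the Threshold

The quantity $\mathbb E[1-h_{y_2}]$ measures how far the model is from copying the endpoint in all trained problems.

**Theorem 3.3 (Threshold for locking).** *Along the joint flow,*

$$\inf_{t\ge0}\mathbb E[1-h_{y_2}]\ \begin{cases}\le CT^{-3/2}&\text{if }p_{\max}\le\omega-\tau,\\[2pt] \ge c/\log T&\text{if }p_{\max}\ge\omega+\tau.\end{cases}$$

For the standard objective, the threshold is $\alpha=\log(K-1)$. The graphs in the experimental appendix of Anonymous (2026) have $K\le13$ and $\alpha=5$, so $p_{\max}>0.92$. At that head scale, $p_{\max}$ first falls below $1/2$ at $K=150$. Our results are asymptotic and do not assert failure at that particular size.

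## 4 From the Lock to Decoding

A *decoder* fills each answer position once. It may use a fixed, random, confidence-based or oracle order, or fill both positions at once.

**Theorem 4.1 (No decoding order helps).** *In either case of Theorem 3.2, the following hold for all $0\le t\le e^H/\alpha$.*

1. *Every decoder that commits greedy tokens has sequence accuracy zero.*
2. *Every decoder that samples tokens from $p$ has sequence accuracy at most $(1+o(1))/K$.*
3. *If $t\ge t_E$, both endpoint risks are $O(\alpha T^{-1/2})$, and every greedy decoder returns $(y_2,y_2)$.*

Revealing the endpoint cannot help, because the predecessor query already attends almost entirely to it. In particular, any training window in which reverse decoding beats forward decoding in greedy accuracy starts after time $e^H/\alpha$.

## 5 Conclusion

An easy token that is learned first can occupy the attention a harder token needs. In this model, a comparison between the head's confidence and the easy token's loss share decides whether it occupies every row. When it does, every decoding order fails for a superpolynomial time.

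Our results concern gradient flow from very small weights, with a fixed number of arms and no residual connections. They do not cover AdamW. We do not prove that the lock eventually breaks, or that the predecessor is learned quickly above the threshold.

## A Proofs for Section 2

*Proof of Proposition 2.1.* For all edges $r$ and nodes $v$, set

$$P_{d_rs_r}=P_{a_1\star}=P_{\star\star}=P_{a_2q_s}=B_{vv}=V_{\star d_r}=\mu,\qquad V_{q_s\star}=2\mu.$$

Set all other entries to zero. Each specified Layer-1 row puts mass $1-O(Te^{-\mu})$ on its specified key.

Up to errors $O(\mu Te^{-\mu})=o(1)$, the Layer-2 row $a_1$ gives score $2\mu$ to the destination position holding $y_2$, and row $a_2$ gives score $2\mu$ to $\star$. All other scores in these rows are at most $\mu$. The two selected positions retrieve $y_1$ and $y_2$, respectively. ∎

## B Proofs for Section 3

### B.1 Exact Gradients

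The flow exists for all time because the loss is smooth and bounded below. Dots denote derivatives in $s=\alpha t$. With $p_{\rm mask}=0$, define

$$g_j=\mathbf 1\{z_j=y\}-p_{z_j},\quad r_k=\sum_jS_{kj}g_j,\quad \bar r=\sum_k\sigma_kr_k,\quad \xi_k=\sigma_k(r_k-\bar r).$$

Note that $\sum_k\xi_k=0$. Layer 1 receives a gradient $G$ through the values and a gradient $F$ through the query:

$$G_{kj}=\sigma_kS_{kj}(g_j-r_k),\qquad F_{kj}=\mathbf 1\{k=i\}S_{ij}\big((\Omega\xi)_j-S_{i,:}\Omega\xi\big).$$

The chain rule gives

$$
\begin{aligned}
\dot P&=\mathbb E[G+F],&\dot A&=\mathbb E[Z^\top(G+F)Z],\\
\dot V&=\mathbb E[S_{i,:}^\top\xi^\top],&\dot B&=\mathbb E[Z^\top S_{i,:}^\top\xi^\top Z].
\end{aligned}\tag{2}
$$

Write $x_k=S_{k\star}$. For $j\ne\star$, write $\pi_{kj}=S_{kj}/(1-x_k)$, and put $\tilde g_k=\sum_{j\ne\star}\pi_{kj}g_j$. Then

$$
\begin{gathered}
r_k=x_kg_\star+(1-x_k)\tilde g_k,\qquad G_{k\star}=\sigma_kx_k(1-x_k)(g_\star-\tilde g_k),\\
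F_{i\star}=x_i(1-x_i)\Big[(\Omega\xi)_\star-\sum_{j\ne\star}\pi_{ij}(\Omega\xi)_j\Big].
\end{gathered}\tag{3}
$$

Each token $v$ occurs $n_v\le R+1$ times, so $\sum_j|g_j|\le C$. Hence $\|\theta\|_{\rm bg}\le1$ implies $\pi_{kj}\asymp1/T$ and $\tilde g_k=O(1/T)$. The mean endpoint signal is

$$\gamma=\mathbb Eg_\star=\omega-\mathbb Ep_{y_2}.$$

We use two families of column weights. Let $c_j=1/T+\mathbf 1\{z_j\in\{y_1,y_2\}\}$. Let $c'_\star=1$ and $c'_j=1/T$ otherwise, so $c'_j\le c_j$. Since $\sum_jc_j\le C$ and the labels are uniform, every token $v$, including the mask, satisfies

$$\mathbb E\sum_{j:z_j=v}c_j\le C/T.\tag{4}$$

### B.2 Proof of Synchronized Growth

*Proof of Lemma 3.1.* Put $\varepsilon=1-x$, $f=x\varepsilon/T$, $\Psi=x\varepsilon^{-5/8}$ and $\eta=1/200$. Define

$$\Delta_0=T^{-1+\eta},\quad\Delta_1=T^{-1+2\eta}x,\quad\Delta_2=T^{-1+3\eta}\Psi,\quad\Delta_3=T^{-1+7\eta}\Psi.$$

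Let $\delta_k=P_{k\star}-P_{1\star}$, $\lambda_k=V_{\star k}-V_{\star1}$ and $\rho_k=(\delta_k^2+\lambda_k^2)^{1/2}$. Consider the maximal initial interval within $[0,\bar t\,]$ on which $w\ge-1$ and the following hold for all $j\ne\star$:

- **(a)** $|P_{kj}|$ and $|A_{v,\rm mask}|$ are at most $\Delta_0$.
- **(b)** $|P_{kj}-P_{1j}|$, $|V_{jk}|$, and the absolute values of all entries of $B$ and of the node columns of $A$ are at most $\Delta_1$.
- **(c)** $\rho_k\le\Delta_3$ for the two answer rows, and $\rho_k\le\Delta_2$ for all other rows.

These hold initially with a factor $o(1)$ to spare. We show that this remains true throughout the interval. Put $\nu=\Delta_0+\Delta_3$. Since $x\ge c/T$ and $\varepsilon^{-5/8}\le T^{0.95}$,

$$\Delta_1\le\Delta_2\le\Delta_3\le T^{-0.015}x,\qquad \nu\le CT^\eta x,\qquad \nu\log T=o(1).$$

**Step 1: forward pass.** Let a superscript $0$ denote evaluation at the state with $P_{k\star}=w$ for all $k$ and all other weights zero. Entrywise,

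$$S=S^0(1+O(\nu)),\qquad\sigma_k=\frac{1+O(\nu)}T,\qquad p=p^0(1+O(\nu\log T)).\tag{5}$$

We have $p^0_{y_2}=(1+o(1))\psi(x)$, and $p^0_v=O(1/T)$ for $v\ne y_2$. Moreover $\psi(x)\le Cx$. Indeed, $\psi(0)=1/K$, $\psi\le1$, and $\psi$ is convex up to $\log(K-1)/\alpha\ge c$. Thus

$$\gamma=\omega-\psi(x)+o(1)\ge\tau'/2,\qquad\dot w=f(\gamma+o(1)).\tag{6}$$

So $w$ increases, and it ranges over an interval of length $O(\log T)$.

The at most two mask keys have total weight $O(1/T)$ under $\pi_{k,:}$, and $\Delta_0/T=O(\Delta_1)$. Therefore

$$\operatorname{logit}x_k-\operatorname{logit}x_1=\delta_k+O(\Delta_1),\qquad \log(\sigma_k/\sigma_1)=x_i\lambda_k+O(\Delta_1).\tag{7}$$

On node keys, $\pi_{kj}/\pi_{1j}=1+O(\Delta_1)$. On mask keys, $g_j=0$. Hence $\tilde g_k-\tilde g_1=O(\Delta_1/T)$, and (3) gives

$$r_k-r_1=x\varepsilon\big[g_\star\delta_k+o(\rho_k)+O(\Delta_1)\big].\tag{8}$$

Averaging against $\sigma$ gives $|\bar r-r_1|\le Cx\varepsilon\Delta_2$. Consequently $|\xi_k|\le Cf(\rho_k+\Delta_2)$.

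**Step 2: query gradient.** Since $\sum_k\xi_k=0$ and $|\Omega_{jk}-\Omega_{j1}|\le\rho_k+4\Delta_1$,

$$\|\Omega\xi\|_\infty\le Cf(T\Delta_2^2+\Delta_3^2)\le CfT^{-\eta}\Delta_3\Psi.$$

Using $\varepsilon\Psi\le1$, we obtain

$$|F_{ij}|\le CfT^{-\eta}\Delta_3c'_j.\tag{9}$$

**Step 3: background.** Let $j\ne\star$. Since $\mathbb P(z_j=y)\le1/m$, Step 1 gives $\mathbb E|g_j|\le Cx$ and $|r_k|\le Cx$. By (2), (4), (5), (8) and (9),

$$|\dot P_{kj}|\le\frac{Cf}T,\qquad|\dot P_{kj}-\dot P_{1j}|\le\frac{Cf\nu}T,\qquad|\dot V_{jk}|,\ |\dot B_{vv'}|\le\frac{Cf\Delta_3}T.\tag{10}$$

For every $j$, (3), (5) and (9) give $|G_{kj}+F_{kj}-G^0_{kj}|\le Cf\nu c_j\log T$. By (4),

$$\dot A_{vv'}=\mathbb E[n_v\Gamma_{v'}]+O(f\nu\log T/T),\qquad\Gamma_v:=\sum_{j:z_j=v}G^0_{1j}.\tag{11}$$

Here $\sum_v\Gamma_v=0$, and $\Gamma_v=O(f/T)$ unless $v\in\{y,y_2\}$. In particular, $|\dot A_{v,\rm mask}|\le Cf/T$.

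Now let $v$ be a node. Uniform labeling gives

$$\mathbb E\Gamma_v=-\frac{\mathbb E\Gamma_{\rm mask}}K,\qquad\mathbb E[n_{\rm mask}\Gamma_v]=-\frac{\mathbb E[n_{\rm mask}\Gamma_{\rm mask}]}K.$$

Both are $O(f/T^2)$. The diagonal term satisfies

$$\mathbb E[n_v\Gamma_v]=\frac1K\,\mathbb E\Big[\sum_{v'\text{ node}}(n_{v'}-2)\Gamma_{v'}-2\Gamma_{\rm mask}\Big].$$

Only the root, the $R-1$ other leaves and a revealed answer have count different from two. None of these is the target. If the revealed answer is $y_2$, then $g^0_\star=-p^0_{y_2}=O(x)$, so $\Gamma_{y_2}=O(fx)$. Hence $\mathbb E[n_v\Gamma_v]=O(fx/T)$.

For a node $v'\ne v$, the counts sum to $T$, so

$$(K-1)\mathbb E[n_{v'}\Gamma_v]=T\,\mathbb E\Gamma_v-\mathbb E[(n_v+n_{\rm mask})\Gamma_v]=O(f/T).$$

Thus every quantity in (a) has derivative $O(f/T)$, and every quantity in (b) has derivative $O(fT^{-1+\eta}x\log T)$. Integrating in $w$ using (6), their changes are $O(\log T/T)=o(\Delta_0)$ and $O(T^{-1+\eta}x\log^2T)=o(\Delta_1)$.

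**Step 4: row differences.** By (7),

$$\frac{\sigma_kx_k(1-x_k)}{\sigma_1x_1(1-x_1)}=1+(1-2x)\delta_k+x\lambda_k+o(\rho_k)+O(\Delta_1).$$

By (7) and (8),

$$\xi_k-\xi_1=\sigma_k(r_k-r_1)+(\sigma_k-\sigma_1)(r_1-\bar r)=f\big[g_\star\delta_k+o(\rho_k)+O(\Delta_1)\big].$$

Substitute these into (2)–(3), use (9), and divide by (6):

$$\frac d{dw}\binom{\delta_k}{\lambda_k}=\begin{pmatrix}1-2x&x\\x&0\end{pmatrix}\binom{\delta_k}{\lambda_k}+o(\rho_k)+O\big(\Delta_1+\mathbf 1\{k\in\{a_1,a_2\}\}T^{-\eta}\Delta_3\big).$$

The matrix is symmetric and affine in $x$, so its top eigenvalue is convex in $x$. That eigenvalue is $1$ at $x=0$ and $(\sqrt5-1)/2<5/8$ at $x=1$. It is therefore at most

$$1-x+\tfrac58x=\frac{d\log\Psi}{dw}.$$

Initially $\rho_k/\Psi=O(1/T)$. Grönwall's inequality over a $w$-interval of length $O(\log T)$ gives $\rho_k/\Psi\le T^{-1+6\eta+o(1)}$ for answer rows, and $\rho_k/\Psi\le T^{-1+2\eta+o(1)}$ for the others. This improves (c).

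By continuity, (a)–(c) hold up to $\bar t$. Equation (6) then gives (1) and $\bar t<\infty$. ∎

### B.3 Proof of Persistence

*Proof of Theorem 3.2.* The hypothesis implies $\alpha\le\log K+O(1)$. Apply Lemma 3.1 with $\tau'=\tau/2$. Since $\psi\le p_{\max}$, it stops at $1-x=\varepsilon_0$.

Let $t_E$ be the time at which $1-x=T^{-1/2}$. In (1), the range $x\le T^{-1/2}$ takes time $(1+o(1))T^2/(\omega\alpha)$, and the remainder up to $t_E$ takes $O(T^{3/2}/\alpha)$. This proves both assertions up to $\bar t$.

Restart the clock $s$ at $\bar t$. Define the following quantities, none of which depends on the input:

$$
\begin{gathered}
\varepsilon_k=(T-1)e^{-P_{k\star}},\qquad\Lambda_k=V_{\star k}-\frac1T\sum_lV_{\star l},\qquad\hat\sigma=\operatorname{softmax}(\Lambda),\\
u_k=\hat\sigma_k\varepsilon_k,\qquad\Phi=\sum_ku_k,\qquad b_k=\hat\sigma_k\Phi.
\end{gathered}
$$

Initially $\varepsilon_k=(1+o(1))\varepsilon_0$ and $\Lambda_k=o(1)$. Let $W_k$, $Y_k$ and $J$ start at zero, with

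$$\dot W_k=\mathbb EG_{k\star},\qquad\dot Y_k=\mathbb EF_{k\star},\qquad\dot J=\Phi\|\hat\sigma\|_2^2.$$

Then $\varepsilon_k=\bar\varepsilon_ke^{-Y_k}$, where $\bar\varepsilon_k=\varepsilon_k(0)e^{-W_k}$. Only answer rows can have $Y_k\ne0$.

Fix a sufficiently small constant $\zeta>0$. Consider the maximal initial interval within $0\le s\le e^H$ on which

$$\|\theta\|_{\rm bg}\le\zeta,\qquad\varepsilon_k\le3\varepsilon_0,\qquad\varepsilon_a\|\Lambda\|_\infty\le\zeta,\qquad\tfrac12\le e^{Y_a}\le T\tag{12}$$

for all $k$ and both $a\in\{a_1,a_2\}$. We again improve every bound.

**Step 1: reduced equations.** Under (12), $1-x_k=\varepsilon_k(1+O(\zeta))$ and $\sigma_k=\hat\sigma_k(1+O(\zeta))$ in every problem. Since $r_k=g_\star-(1-x_k)(g_\star-\tilde g_k)$,

$$\dot W_k=(\gamma+O(\zeta))u_k,\qquad\dot\Lambda_k=\gamma(b_k-u_k)+O(\zeta)(b_k+u_k),\tag{13}$$

where $\tau\le\gamma\le1$. In particular,

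$$\dot W_k\asymp u_k,\qquad cb_k-Cu_k\le\dot\Lambda_k\le Cb_k.$$

Also $|\xi_k|\le C(u_k+b_k)$. In predecessor problems, this last bound gains a factor $p_{\max}$, because $|g_\star|\le p_{\max}$ and $p_{\max}\ge1/T$.

**Step 2: spreading scores saturate the answer rows.** Fix an answer row $a$. By (13), $\Lambda_a\ge-1-CW_a$. By (12), $\varepsilon_k/\varepsilon_a\le CTe^{W_a}$. Hence, for every $k$,

$$\frac d{ds}e^{-\Lambda_k}\le Ce^{-\Lambda_k}u_k=Ce^{-\Lambda_a}\frac{\varepsilon_k}{\varepsilon_a}u_a\le CTe^{CW_a}\dot W_a.$$

Integration gives $\Lambda_k\ge-\ell$, where $\ell=C(W_a+\log T)$. As $\sum_k\Lambda_k=0$, the positive parts of $\Lambda$ sum to at most $T\ell$, and $\|\Lambda\|_1\le2T\ell$.

Let $M=\max_k\Lambda_k$. The entropy of $\hat\sigma$ is at most $\log T$. Together with Cauchy–Schwarz, this gives

$$M-\log T\le\hat\sigma\cdot\Lambda\le\|\hat\sigma\|_2\sqrt{MT\ell}.$$

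So either $M\le2\log T$ or $M\le4T\ell\|\hat\sigma\|_2^2$. Since $T\|\hat\sigma\|_2^2\ge1$, both cases give $1+\|\Lambda\|_\infty\le CT\ell\|\hat\sigma\|_2^2$.

The factor $e^{-W_a}$ in $\bar\varepsilon_a$ absorbs powers of $W_a$. With $\vartheta=\varepsilon_0T\log T=T^{-0.52}\log T$, we conclude that

$$\bar\varepsilon_a(1+\|\Lambda\|_\infty)\le C\vartheta\|\hat\sigma\|_2^2,\qquad\bar\varepsilon_a\|\Lambda\|_2^2\le C\vartheta T\log T.\tag{14}$$

Since $\varepsilon_k\le2\bar\varepsilon_k\le(2+o(1))\varepsilon_0$, the second and third bounds in (12) are improved. Moreover, $\|\Omega\xi\|_\infty\le C(1+\|\Lambda\|_\infty)\Phi$, so

$$e^{Y_a}|F_{aj}|\le C\vartheta\dot J\,c'_j.\tag{15}$$

For $a=a_1$, this holds with an additional factor $p_{\max}$.

**Step 3: logarithmic total movement.** Differentiating $\Phi$ gives

$$\dot\Phi=-\sum_k(b_k-u_k)\dot\Lambda_k-\sum_ku_k(\dot W_k+\dot Y_k).$$

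Use (13), (15), the inequality $(b-u)^2+u^2\ge(b^2+u^2)/3$, and the identity $\sum_kb_k^2=\Phi\dot J$. For small $\zeta$, they give $\dot\Phi\le-c\Phi\dot J$. Thus $\dot J\le\Phi\le e^{-cJ}$, and so $J\le CH$.

Next,

$$\frac d{ds}\log\sum_ke^{\Lambda_k}=\hat\sigma\cdot\dot\Lambda\le C\dot J,$$

so $\Lambda_k\le CH$. Also $\dot W_k\le C\varepsilon_k\le e^{-W_k}$, so $W_k\le CH$. Integrating (13) now yields

$$\int(u_k+b_k)\,ds\le CH\qquad\text{for every }k.\tag{16}$$

**Step 4: background.** Put $\tilde u_k=u_k+\vartheta\dot J$, so $\int\tilde u_k\,ds\le CH$. On every input,

$$|G_{kj}+F_{kj}|\le C\tilde u_kc'_j,\qquad|S_{ij}\xi_k|\le C(u_k+b_k)c'_j.\tag{17}$$

Each positional background entry therefore moves by at most $CH/T$. The right sides of (17) do not depend on the input, so (4) gives

$$\int|\dot A_{vv'}|\,ds+\int|\dot B_{v'v}|\,ds\le CH\,\mathbb E\Big[n_v\sum_{j:z_j=v'}c'_j\Big]\le\frac{CH}T.$$

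This improves the first bound in (12), both for $H=\sqrt T$ and for $H=c_0T$ with $c_0\le1$ small enough.

**Step 5: query drift.** By (15), $|e^{Y_a}-1|\le C\vartheta H$. For $H=\sqrt T$ this is $o(1)$, which improves the last bound in (12).

Now suppose $H=c_0T$, $\theta(0)=0$ and $p_{\max}\le T^{-1/2}$. The same estimate gives $e^{Y_a}=o(T)$, and

$$|e^{Y_{a_1}}-1|\le Cp_{\max}\vartheta T=o(1).$$

It remains to bound $e^{Y_a}$ from below for $a=a_2$. We use an approximate balance between the layers, in the spirit of Du et al. (2018).

The loss is invariant under relabeling nodes and permuting edge slots. These actions are orthogonal and fix zero, so by uniqueness they fix the flow, as in Anonymous (2026, Lemma A.4). This has three consequences.

- The numbers $u_k+b_k$ are constant on each of the six classes of positions. By (16), $N=\max_k(u_k+b_k)$ satisfies $\int N\,ds\le CH$.
- Each row of $ZBZ^\top$ is constant outside at most $R+3$ entries. Since $\sum_k\xi_k=0$, we have $\|ZBZ^\top\xi\|_\infty\le CN$.
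- The entry $A_{{\rm mask},v}$ has the same value $\varsigma$ for all nodes $v$.

By the last point, every both-masked input has $(1-x_a)/x_a=\varepsilon_a\chi$, where

$$\chi=\frac1{T-1}\sum_{j\ne\star}\exp\big(P_{aj}+(A_{\rm mask,mask}-\varsigma)\mathbf 1\{j\in\{a_1,a_2\}\}\big)\asymp1.$$

Revealing $a_1$ changes only one term. Thus, in both endpoint problems,

$$e^{Y_a}x_a(1-x_a)=\kappa(1+O(1/T)),\qquad\kappa:=\bar\varepsilon_a\chi.$$

For $j\ne\star$, we have $|\dot V_{jk}|\le C\varepsilon_0(u_k+b_k)/T$, so $|V_{jk}|\le2T^{-0.99}$. The bracket in (3) therefore equals $\Lambda\cdot\xi+O(T^{0.01}N)$. By Step 1,

$$\mathbb E[\mathbf 1\{i=a_2\}\xi_k]=\dot\Lambda_k+O(p_{\max})(u_k+b_k).$$

Combining these estimates with (14),

$$\frac d{ds}e^{Y_a}=\frac\kappa2\frac d{ds}\|\Lambda\|_2^2+O\big(p_{\max}\vartheta\dot J+\varepsilon_0T^{0.01}N\big).\tag{18}$$

The error integrates to $O(p_{\max}\vartheta T+\varepsilon_0T^{1.01})=o(1)$.

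By (17) and (4), $|\dot\chi|\le C\tilde u_{a_2}/T+C\tilde u_{a_1}/T^2$. Since $\dot W_a\ge cu_a$,

$$\dot\kappa=\bar\varepsilon_a(\dot\chi-\chi\dot W_a)\le C\bar\varepsilon_a\big(\vartheta\dot J/T+u_{a_1}/T^2\big).$$

Integrate by parts, drop the nonnegative final boundary term, and apply (14) and (16):

$$\int\kappa\,d\|\Lambda\|_2^2\ge-\kappa(0)\|\Lambda(0)\|_2^2-C\vartheta T\log T\,(\vartheta+1/T)=-o(1).$$

Here $\kappa(0)\|\Lambda(0)\|_2^2\le C\varepsilon_0T$ and $\vartheta^2T\log T=T^{-0.04}\log^3T$. By (18), $e^{Y_a}\ge1-o(1)$.

All bounds in (12) are now strictly improved, so they hold up to $s=e^H$. They give $S_{kj}/S_{kj'}\le e^{4\zeta}\le5/4$ for $j,j'\ne\star$, and $1-S_{k\star}\le C\varepsilon_0$. These estimates use only entrywise bounds on the weights, so they hold whatever tokens occupy the answer positions. ∎

### B.4 Proof of the Threshold

*Proof of Theorem 3.3.* If $p_{\max}\le\omega-\tau$, Lemma 3.1 with $\tau'=\tau/2$ gives $1-h_{y_2}\le C\varepsilon_0$ at $\bar t$.

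Suppose $p_{\max}\ge\omega+\tau$, and put

$$\phi(q)=-\omega\log q-(1-\omega)\log\frac{1-q}{K-1}.$$

This function is strictly convex with its minimum at $\omega$, and its differences do not depend on $K$. A model that puts all of $h$ on $y_2$ has loss $\phi(p_{\max})$. Each elementary loss is $\alpha$-Lipschitz in $h$ for the $\ell_1$ norm. Hence

$$2\alpha\,\mathbb E[1-h_{y_2}]\ge\phi(p_{\max})-\mathcal L.\tag{19}$$

First let $\alpha\le\frac2{1-\omega}\log K$. Choose a constant $\tau'$ with $\phi(\omega-\tau')<\phi(\omega+\tau)$, and apply Lemma 3.1. Up to $\bar t$,

$$\alpha(1-x)=\operatorname{logit}p_{\max}-\operatorname{logit}\psi(x)\ge4\tau.$$

By (5), $1-h_{y_2}=(1+o(1))(1-x)\ge c/\log T$ on this interval. In particular, the lemma stops at $\psi(x)=\omega-\tau'$. At that time, (5) gives

$$\mathcal L=\phi(\omega-\tau')+o(1)\le\phi(p_{\max})-c.$$

The loss never increases, so (19) proves the claim for all later times.

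For larger $\alpha$, we have $\phi(p_{\max})\ge(1-\omega)\alpha$, while

$$\mathcal L(\theta(0))\le\log K+C\alpha/T\le\tfrac23(1-\omega)\alpha.$$

Equation (19) then gives $\mathbb E[1-h_{y_2}]\ge(1-\omega)/6$ for all $t$. ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* A successful decoder must write $y_1$ at $a_1$ while $a_2$ is masked or correct. In both inputs, $y_1$ occupies exactly two positions and the root occupies $R+1\ge3$. None of these positions is $\star$.

Since $2\cdot\frac54<3$, part 1 of Theorem 3.2 shows that every Layer-1 row gives the root strictly more mass than $y_1$. The same holds for their mixture $h$, so $y_1$ is never a greedy choice. This proves assertion 1.

The same part gives $h_{y_1}\le C/T$. Hence $p_{y_1}\le e^{C\alpha/T}/K=(1+o(1))/K$, which proves assertion 2.

For $t\ge t_E$, part 2 of Theorem 3.2 gives $h_{y_2}\ge1-O(T^{-1/2})$ at both answer positions on every input. Both greedy tokens are therefore $y_2$. The Lipschitz bound used in (19) gives endpoint risks $O(\alpha T^{-1/2})$, which proves assertion 3. ∎
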